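# Exponential Lower Bounds for BDDC Preconditioning in Control- and State-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for GMRES with the BDDC preconditioner of Antil, Kirk, and Rakhimov for two-dimensional distributed Poisson control with control bounds and Moreau–Yosida regularized state bounds. Let $\alpha\in[h^4,1]$ be the control cost, $\gamma\le1$ the penalty parameter, and $s=h^2/\sqrt{\alpha\gamma}$. We use square subdomains, a uniform mesh with alternating diagonals, and any fixed even ratio $H/h\ge8$ not divisible by three. For explicit periodic active sets and a suitable right-hand side, GMRES removes at most ten percent of the residual in $c\min\{e^{cs},h^{-1}\}$ steps. This holds for corner constraints, with or without edge averages. For $s\ge1$, the same systems have condition number $O(s^4)$ without preconditioning, once the state and adjoint are rescaled. With edge averages the exponential dependence is sharp: $e^{C(1+s)}\log(1/h)$ steps halve the residual for all active sets. We also prove an exponential lower bound for the infinite-dimensional preconditioner on a sufficiently long row of squares.

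## 1. Introduction

We study how quickly Balancing Domain Decomposition by Constraints (BDDC) [6] can deteriorate when the regularization of a constrained optimal control problem is weakened. For a rectangle $\Omega\subset\mathbb R^2$ and $\alpha,\gamma>0$, the model problem is

$$
\begin{gathered}
\min_{(y,u)}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2+\tfrac1{2\gamma}\|(y-y_b)_+\|^2+\tfrac1{2\gamma}\|(y_a-y)_+\|^2\\
\text{subject to}\quad -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b,
\end{gathered}\tag{1.1}
$$

with $L^2(\Omega)$ norms. This is the distributed-control problem of Antil, Kirk, and Rakhimov [1] without the reaction and sparsity terms. A sparsity term affects the Newton operator only through its active sets.

### 1.1. Preconditioning of the Newton systems

Extending work of Heinkenschloss and Nguyen [10], the authors of [1] reduce each semi-smooth Newton system to the state and adjoint traces on the subdomain interfaces. They construct a BDDC preconditioner for it in function space and prove injectivity. In their experiments, the GMRES counts hardly depend on the mesh size $h$ when the subdomain size $H$ is a fixed multiple of $h$, even along the continuation $\gamma=h^2$. With edge averages, the counts also depend only weakly on $\alpha$. They leave the convergence theory and the parameter dependence open.

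### 1.2. Bounds for domain decomposition preconditioners

For positive definite elliptic problems, BDDC has a condition number polylogarithmic in $H/h$ [13]. Brenner and Sung [3] proved that such bounds are sharp for related methods. For sufficiently small subdomains, GMRES bounds independent of the number of subdomains are known for unconstrained control [12] and for reaction–diffusion equations with a complex coefficient [16]. General mesh-independence results for compactly perturbed operators [14] keep the operator fixed. None of these works treats varying active sets.

Abstract matrices can produce any nonincreasing GMRES curve [9], and potential theory explains slow convergence when a spectrum nearly encloses the origin [7]. We show that active sets create such spectra. To our knowledge, no exponential lower bound was previously known for these preconditioners. Our Fourier decomposition of BDDC is of the kind used by Brown, He, and MacLachlan [4] for the Laplacian.

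### 1.3. Contributions

In the first three items, $\Omega$ is the unit square, $H/h$ is fixed, $h^4\le\alpha\le1$, $\gamma\le1$, and $s=h^2/\sqrt{\alpha\gamma}$.

- We give periodic active sets and an initial residual for which GMRES nearly stagnates for $c\min\{e^{cs},h^{-1}\}$ steps (Theorem 4.1). This covers both coarse spaces of [1], on the mesh with alternating diagonals, for all even $H/h\ge8$ not divisible by three. The ratios $8$ and $16$ used in [1] are included.
- For $s\ge1$, unpreconditioned MINRES halves the residual of the same, rescaled, systems in $O(s^4)$ steps. Thus BDDC can slow the iteration down exponentially.
- With corner and edge constraints, $e^{C(1+s)}\log(1/h)$ steps halve the residual for all active sets (Theorem 5.1). For the meshes above, the worst-case count is therefore $h^{-o(1)}$ if and only if $s=o(\log(1/h))$.
- For the function-space preconditioner on a row of $J$ squares with $\alpha\ge H^4$, suitable active sets cause near-stagnation for $c\min\{\exp(c(H^4/(\alpha\gamma))^{1/6}),J\}$ steps (Theorem 3.1). This holds with arithmetic or deluxe scaling and any fixed number of equal subedge averages.

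These are worst-case statements, and the examples use both types of constraint. They do not conflict with the experiments in [1], whose state-constrained test has $s<1$.

### 1.4. Outline

Section 2 recalls the interface problem and proves a stagnation criterion. Sections 3 and 4 apply it in function space and to finite elements. Section 5 proves the upper bound, and Section 6 concludes. Appendix A contains a polynomial inequality. The positive constants $c,C$ may change from line to line. They never depend on $h,\alpha,\gamma$, or the number of subdomains.

## 2. The interface problem

### 2.1. The reduced KKT operator and its preconditioner

Let $\mathcal A$ be the set where the state constraint is active and $\mathcal I$ the set where the control constraint is inactive. Eliminating the control and its multiplier from [1, (2.10)] changes no interface Schur complement and leaves

$$
\mathcal K=\begin{bmatrix}L&A\\A&-N\end{bmatrix},\qquad A=-\Delta,\quad L=1+\gamma^{-1}\chi_{\mathcal A},\quad N=\alpha^{-1}\chi_{\mathcal I},\tag{2.1}
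$$

acting on the state and adjoint $(y,p)$.

Let $X$ be the space of conforming trace pairs on the interface $\Gamma$. Let $\widehat X$ be the partially assembled space, in which only the primal quantities are continuous. The Schur complements of $\mathcal K$ on these spaces are $\mathcal S$ and $\widehat{\mathcal S}$. Throughout, the state and adjoint have the same primal constraints, and $\mathcal W:\widehat X\to X$ is the arithmetic mean. Set

$$
\mathcal P=\mathcal W\widehat{\mathcal S}^{-1}\mathcal W^\star,\qquad \mathcal T=\mathcal P\mathcal S .
$$

The residuals of unrestarted, left-preconditioned GMRES satisfy $\|r_n\|=\min_{q\in\mathcal Q_n}\|q(\mathcal T)r_0\|$. Here $\mathcal Q_n$ is the set of real polynomials of degree at most $n$ with $q(0)=1$.

Suppose $A$ is coercive on a closed space $U$ of piecewise $H^1$ functions. Then the Galerkin restriction $\mathcal K_U$ of $\mathcal K$ to $U\times U$ is an isomorphism. Indeed, as in [1], the diagonal blocks are compact, and testing a null vector with $(y,-p)$ and then $(p,0)$ shows that it vanishes. Hence $\widehat{\mathcal S}$ and its diagonal blocks for the splitting $\widehat X=X\oplus\ker\mathcal W$ are invertible in all settings below, and

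$$
\widehat{\mathcal S}=\begin{bmatrix}\mathcal S&\mathcal S_{12}\\ \mathcal S_{21}&\mathcal S_{22}\end{bmatrix},\qquad
\mathcal P^{-1}=\mathcal S-\mathcal S_{12}\mathcal S_{22}^{-1}\mathcal S_{21}.\tag{2.2}
$$

In particular, every $r_0$ comes from some right-hand side.

**Remark 2.1 (Realization of the active sets).** The sets used below occur at solutions of (1.1). Let $-\Delta p^*=1$ with zero boundary values. Set $u_a=-1$, and set $u_b=2p^*/\alpha$ on $\mathcal I$ and $u_b=p^*/(2\alpha)$ elsewhere. Let $y^*$ be the state of $u^*=\min\{u_b,p^*/\alpha\}$, and put

$$
y_a=y^*-2,\qquad y_b=y^*+1-2\chi_{\mathcal A},\qquad y_d=y^*+1+\gamma^{-1}\chi_{\mathcal A}.
$$

Then $(y^*,p^*,u^*)$ satisfies the optimality system with strict complementarity. The same recipe, with cell means of $p^*$, works in Section 4. There the optimality system is affine near the solution, so every right-hand side occurs, up to a scalar factor, in a final Newton step.

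### 2.2. A stagnation criterion

Let $\Omega$ be a row of $J$ congruent squares or a $J\times J$ array, regarded as part of the infinite row or array. Subdomain $i$ has column index $j_i$ and is separated by $d_i$ layers from the squares outside $\Omega$. Let $R$ restrict traces on the infinite configuration to $\Gamma$, with zero values on $\partial\Omega$.

We use norms $\|x\|^2=\sum_i|x_i|^2$. Here $x_i$ is the trace on subdomain $i$, and $|\cdot|$ is a Hilbert norm on a reference square with $|(Rx)_i|\le C|x_i|$. A *Bloch wave* of frequency $\vartheta$ is a complex trace with $b_i=e^{\mathrm ij_i\vartheta}b_0$ and $|b_0|=1$.

**Proposition 2.2 (A nearly real band forces stagnation).** *Fix a disc $\mathbb D$ centered at $\vartheta_0\in(0,\pi)$ and a holomorphic function $\Lambda_0$ on it that is real on the real axis and has a simple zero at $\vartheta_0$. Let $\Lambda$ be holomorphic on $\mathbb D$ with $|\Lambda-\Lambda_0|\le\delta$. Suppose that for each real $\vartheta\in\mathbb D$ there is a Bloch wave $b^\vartheta$ with*

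$$
\big|\big(\mathcal T^kRb^\vartheta-\Lambda(\vartheta)^kb^\vartheta\big)_i\big|\le J^2C^{k+1}e^{-cd_i}\qquad\text{for all $i$ and all }k\ge0.\tag{2.3}
$$

*Then some real $r_0\ne0$ satisfies $\|r_n\|\ge0.9\|r_0\|$ for all $n\le c'\min\{e^{c'/\delta},J\}$, where $c'>0$ is independent of $\delta$ and $J$.*

*Proof.* Fix a small $\varepsilon>0$, and shrink $\mathbb D$ so that its real points lie in $(0,\pi)$. By decreasing $c'$, we may assume that $\delta$ is small and $J$ is large. Let $n$ be the largest admissible integer and $J_0=\lfloor\varepsilon J\rfloor$. Let $\Xi$ be the set of multiples of $2\pi/J_0$ in $\mathbb D$.

*Step 1: Choice of weights.* For small $c'$, Lemma A.1 gives $\max_\Xi|q(\Lambda)|^2\ge1-\varepsilon$ for all $q\in\mathcal Q_n$. As for normal matrices [8], the minimax theorem yields a single probability vector on $\Xi$ under which the mean of $|q(\Lambda)|^2$ is at least $1-\varepsilon$ for all $q\in\mathcal Q_n$. Mix it with the uniform distribution in the proportions $1-\varepsilon$ and $\varepsilon$, and call the result $w$. Put $e(q)^2=\sum_\Xi w_\vartheta|q(\Lambda(\vartheta))|^2$. Using Lemma A.1 again,

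$$
e(q)\ge1-\varepsilon,\qquad \|q\|_1\le C^nJ^{1/2}e(q),\tag{2.4}
$$

where $\|q\|_1$ is the sum of the absolute values of the coefficients.

*Step 2: The initial residual.* Define

$$
b[q]=\sqrt2\,\operatorname{Re}\sum_{\vartheta\in\Xi}\sqrt{w_\vartheta}\,q(\Lambda(\vartheta))\,b^\vartheta,\qquad r_0=Rb[1].
$$

The frequencies $\pm\vartheta$ are distinct modulo $2\pi$. Hence the mean of $|b[q]_i|^2$ over any $J_0$ consecutive columns is $e(q)^2$. In particular, $|b[1]_i|^2\le\varepsilon J$. If $\mathsf n$ is the number of subdomains, it follows that $\|r_0\|^2\le(1+C\varepsilon)\mathsf n$.

On subdomains with $d_i\ge\varepsilon J$, (2.3) and (2.4) give, for small $c'$,

$$
|(q(\mathcal T)r_0-b[q])_i|\le J^3C^{n+1}e^{-c\varepsilon J}e(q)\le\varepsilon e(q).
$$

These subdomains contain complete periods covering a fraction $1-C\varepsilon$ of $\Omega$. Thus $\|q(\mathcal T)r_0\|^2\ge(1-C\varepsilon)\mathsf n$ for all $q\in\mathcal Q_n$. The claim follows for small $\varepsilon$. ∎

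## 3. The function-space preconditioner

Divide $\Omega=(0,JH)\times(0,H)$ into $J\ge2$ squares. Fix $\ell\ge1$, and take as primal constraints the averages over $\ell$ equal parts of each interface. There are no cross points, so $\mathcal W$ is bounded. We equip $X$ with the trace norm induced by $\|\nabla y\|^2+\|\nabla p\|^2$.

**Theorem 3.1 (Lower bound in function space).** *There is $c=c(\ell)>0$ with the following property. For $\alpha\ge H^4$ and $0<\gamma\le1$, there are finite unions of discs $\mathcal A$ and $\mathcal I$, intersected with $\Omega$, and $r_0\neq0$ such that*

$$
\|r_n\|\ge0.9\|r_0\|\qquad\text{for all }n\le c\min\Big\{\exp\Big(c\Big(\frac{H^4}{\alpha\gamma}\Big)^{1/6}\Big),\,J\Big\}.
$$

*For these sets, deluxe scaling coincides with the arithmetic mean.*

### 3.1. A weakly damped wave

We choose the active sets so that the optimality system transmits a wave almost without loss, as a Helmholtz equation would.

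**Lemma 3.2.** *There is $\vartheta_0\in(0,\pi/2)$, depending only on $\ell$, such that the following holds if $\alpha\ge H^4$ and $\delta=(\alpha\gamma/H^4)^{1/6}$ is small. There are $H$-periodic unions of discs $\mathcal A,\mathcal I\subset\mathbb R\times(0,H)$, even in $x_1$, and a nonzero solution of $\mathcal K(y,p)=0$ on this strip, with zero boundary values and*

$$
(y,p)(x_1+H,x_2)=e^{\mathrm i\vartheta_*}(y,p)(x_1,x_2),\qquad \vartheta_*\in\mathbb C,\quad|\vartheta_*-\vartheta_0|\le C\delta .
$$

*All primal averages of $y$ and $p$ vanish.*

*Proof.* Let $k$ be a large even integer, fixed in Step 1. Rescaling the coordinates and $p$ preserves $\alpha/H^4$ and $\gamma$, so we may assume $H=2k\ell$ and $\alpha\ge1$. It suffices to work on $\mathbb R\times(0,k)$. Repeated odd reflection then gives a solution on the full strip with zero primal averages.

Let $G$ be the Dirichlet Green's function of $\mathbb R\times(0,k)$. Put

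$$
g(x)=(x_1+1,k-x_2),\quad a=(0,\tfrac k4),\quad b=(0,\tfrac{3k}4),\quad G_\xi(x,x')=\sum_{j\in\mathbb Z}e^{\mathrm ij\xi}G(x,g^jx').
$$

The series converges for $|\operatorname{Im}\xi|<\pi/k$.

*Step 1: A simple real zero.* Let $t(\xi)=G_\xi(b,a)=G_\xi(a,b)$. For odd $j$ we use the sine expansion of $G$, and for even $j$ we use Poisson summation. With $\rho_n=e^{-\pi n/k}$, this gives $t=\psi\cos\xi+t_e$, where

$$
\psi=\sum_{n\ge1}\frac{\sin^2(\pi n/4)}{\pi n}\,\frac{2\rho_n(1-\rho_n^2)}{1-2\rho_n^2\cos2\xi+\rho_n^4},\qquad
t_e=\frac12\sum_{z\in\xi+\pi\mathbb Z}\frac{\sinh^2(kz/4)}{z\sinh(kz)}.
$$

Both expressions are holomorphic on $|\xi-\pi/2|\le1/4$ and positive for real $\xi$. On this disc, the denominators in $\psi$ have real part at least $1$ and modulus at most $5$. Hence $\operatorname{Re}\psi\ge c/k$, whereas $|t_e|\le Ce^{-k/2}$, with absolute constants.

By Rouché's theorem, $t$ has exactly one zero $\xi_0$ in the disc for large $k$. It is simple and real, and $0<\xi_0-\pi/2\le Cke^{-k/2}$. Fix $k$ so that $\vartheta_0=H(\xi_0-\pi/2)<\pi/2$.

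*Step 2: Small discs.* Let $\mathcal I=\bigcup_jg^jB(a,\rho)$ and $\mathcal A=\bigcup_jg^jB(b,\rho)$. We seek $u$ supported in $\mathcal I$ with $u\circ g=e^{\mathrm i\xi}u$, and set $y=Gu$ and $p=-GLy$. Then $\mathcal K(y,p)=0$ is equivalent to

$$
u+\alpha^{-1}G^2u+(\alpha\gamma)^{-1}G\chi_{\mathcal A}Gu=0\quad\text{on }B(a,\rho).\tag{3.1}
$$

For $\xi$ near $\xi_0$, the periodized kernel of $G^2$ is bounded, so the second operator has norm $O(\rho^2)$ on $L^2(B(a,\rho))$. Between the two discs, $G_\xi=t(\xi)+O(\rho)$.

Fix a small $\eta>0$, define $\rho$ by $\pi\rho^3=\eta\sqrt{\alpha\gamma}$, and put $\sigma=\pi\rho^2/\sqrt{\alpha\gamma}=\eta/\rho$. Substitute $\xi=\xi_0+\zeta/(\sigma t'(\xi_0))$ with $|\zeta-\mathrm i|\le1/2$. The operator in (3.1) becomes

$$
I+\zeta^2\Pi+O(\eta+\rho/\eta),
$$

where $\Pi$ is the orthogonal projection onto constants. Its Schur complement on the constants is a holomorphic function $1+\zeta^2+O(\eta+\rho/\eta)$. By Rouché's theorem, this function has a zero if $\eta$ and then $\delta$ are small.

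Thus (3.1) has a nonzero solution for some $\xi=\xi_0+O(\delta)$. Since $g^H$ is translation by $H$ and $4$ divides $H$, we may take $\vartheta_*=H(\xi-\pi/2)$. ∎

### 3.2. Reduction to a scalar recurrence

*Proof of Theorem 3.1.* We may assume that $\delta$ is small, and we use the sets of Lemma 3.2. By reflection symmetry, the local Schur complement of an inner square has the form

$$
\begin{bmatrix}S_0&-S_1\\-S_1&S_0\end{bmatrix}
$$

with respect to its left and right traces. That of an end square is $S_0$. The deluxe weights are therefore $(S_0+S_0)^{-1}S_0=\frac12I$.

Let $v$ be the trace of the wave on $x_1=0$. It is nonzero because the local Dirichlet problems are uniquely solvable. Flux balance gives $S_0v=\kappa S_1v$, where $\kappa=\cos\vartheta_*$ stays away from $0$ and $\pm1$. Hence $\mathcal S$ maps $(c_jv)_j$ to $(f_jS_1v)_j$, with $f_j=2\kappa c_j-c_{j-1}-c_{j+1}$.

The independent local solves with loads $\frac12f_jS_1v$ return multiples of $v$. Their coefficients are found by inverting $\left[\begin{smallmatrix}\kappa&-1\\-1&\kappa\end{smallmatrix}\right]$, or $\kappa$ on an end square. These solutions have zero primal averages, so they also solve the partially assembled problem.

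After averaging, $\mathcal T$ acts on $(c_j)$ as a uniformly bounded pentadiagonal matrix. Away from the ends it is

$$
c_j\mapsto\frac{2\kappa f_j+f_{j-1}+f_{j+1}}{4(\kappa^2-1)},\qquad\text{with symbol}\quad\Lambda(\vartheta)=1-\frac{\sin^2\vartheta}{\sin^2\vartheta_*}.
$$

The finite bandwidth gives (2.3) for the normalized waves $(e^{\mathrm ij\vartheta}v)_j$. Proposition 2.2 now applies with $\Lambda_0=1-\sin^2\vartheta/\sin^2\vartheta_0$, since $|\Lambda-\Lambda_0|\le C\delta$. ∎

## 4. The finite element preconditioner

### 4.1. Discretization and scaling

Following [1, Section 5], divide $\Omega=(0,1)^2$ into $J\times J$ squares of side $H=1/J$, where $J\ge2$. Triangulate a uniform grid of size $h=H/m$. The state and adjoint are continuous and piecewise linear, with lumped mass matrix, and the control is piecewise constant. Thus $\mathcal A$ is a set of nodes and $\mathcal I$ a set of triangles.

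The primal constraints are the corner values, with or without the nodal edge averages. On this grid the stiffness scaling of [1] is the arithmetic mean. GMRES uses the Euclidean norm of the nodal values, which has the form required in Section 2.2.

Constants may now depend on $m$, and we assume

$$
h^4\le\alpha\le1,\qquad0<\gamma\le1,\qquad s:=h^2/\sqrt{\alpha\gamma},\qquad\omega:=h^4/\alpha.\tag{4.1}
$$

We measure lengths in units of $h$ and apply the congruence $\operatorname{diag}(h/\sqrt\alpha,\sqrt\alpha/h)$ to $\mathcal K$. Its blocks become the five-point Laplacian $A$ and

$$
L=\omega M+s^2M_{\mathcal A},\qquad\langle Np,p\rangle=\tfrac12\sum_{T\in\mathcal I}|\operatorname{mean}_Tp|^2 .
$$

Here $M$ is the lumped mass matrix and $M_{\mathcal A}$ its part on $\mathcal A$. This changes $\mathcal T$ by a similarity of condition number at most $h^{-2}$. The proofs use the scaled variables and account for this factor at the end.

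We regard $A,L,N$ as block-diagonal matrices acting on nodal functions on the separate closed subdomains, with the Euclidean norm. Let $V\subset\widehat V$ be the conforming and partially assembled scalar spaces, and let $V_I$ consist of the functions vanishing on all subdomain boundaries. Let $Z\subset\widehat V$ consist of the functions that vanish at interior nodes and corners and take opposite values on the two sides of each edge. Then $\widehat V=V\oplus Z$.

### 4.2. A doubled operator

The spectrum of $\mathcal T$ can be read from another operator of the form (2.1). For $\phi\in\mathbb C$ and $(x,z,w)\in V\times Z\times V_I$, let

$$
E_\phi(x,z,w)=(x+z\sin\phi,\ w+z\cos\phi)\in\widehat V\times\widehat V .
$$

Put $A_\phi=E_\phi^\top(A\oplus A)E_\phi$, define $L_\phi$ and $N_\phi$ likewise, and form $\mathcal K_\phi$ from these blocks. Eliminating the interior nodes in both copies leaves

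$$
\begin{bmatrix}\mathcal S&\sin\phi\,\mathcal S_{12}\\ \sin\phi\,\mathcal S_{21}&\mathcal S_{22}\end{bmatrix}.
$$

By (2.2), the Schur complement of $\mathcal K_\phi$ on $X$ is

$$
\cos^2\phi\,\mathcal S+\sin^2\phi\,\mathcal P^{-1}=\mathcal P^{-1}\big((1-\zeta)\mathcal T+\zeta I\big),\qquad\zeta=\sin^2\phi.\tag{4.2}
$$

Thus $\det\mathcal K_\phi$ is a polynomial in $\zeta$. For $\zeta\neq1$, it vanishes exactly when $\zeta/(\zeta-1)$ is an eigenvalue of $\mathcal T$.

For periodic active sets, the same statements hold on each *fiber* of frequency $\vartheta\in(0,\pi)$. By this we mean the finite-dimensional space of functions on the infinite grid that are $m$-periodic vertically and are multiplied by $e^{\mathrm i\vartheta}$ under a horizontal shift by $m$.

### 4.3. The active sets

For the rest of this section, $m\ge8$ is even and not divisible by $3$. The diagonals, whose directions are not specified in [1], join the nodes $(i,j)$ with $i+j$ even. Extend the following sets $m$-periodically in both directions:

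$$
\begin{aligned}
\mathcal D&=\{(i,3):i\text{ even}\}\cup\{(i,4):i\text{ odd}\}\cup\{(0,1)\},\\
\mathcal E&=\{(i,3):i\text{ odd}\}\cup\{(i,4):i\text{ even}\}\cup\{(0,2)\}.
\end{aligned}
$$

Define

$$
\mathcal A=\{\nu:\operatorname{dist}(\nu,\mathcal D)\le1\}\setminus\mathcal E,\qquad\mathcal I=\{\text{triangles with no vertex in }\mathcal D\}.\tag{4.3}
$$

For $m=8$, the lower rows of a subdomain are shown below. The letters `D` and `E` mark $\mathcal D$ and $\mathcal E$, and `a` marks $\mathcal A\setminus\mathcal D$.

```
j=6   . . . . . . . . .
j=5   . a . a . a . a .
j=4   E D E D E D E D E
j=3   D E D E D E D E D
j=2   E . a . a . a . E
j=1   D a . . . . . a D
j=0   a . . . . . . . a
```

**Theorem 4.1 (Lower bound at fixed $H/h$).** *Take $m$ and the mesh as above, the active sets (4.3), and either coarse space. Assume (4.1).*

*(a) Some $r_0\ne0$ satisfies $\|r_n\|\ge0.9\|r_0\|$ for all $n\le c\min\{e^{cs},h^{-1}\}$.*

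*(b) For $s\ge1$, the symmetric matrix $\mathcal S$ has condition number at most $Cs^4$ in the scaled variables.*

We assume $s\ge1$ throughout the proof and write $\tau=s^{-2}$ and $\vartheta_0=2\pi/3$.

**Lemma 4.2 (Local null space).** *Let $\mathcal N$ be the space of nodal functions $p$ on $Q=[0,m]^2$ with $N_Qp=0$ and with $A_Qp=0$ at all interior nodes outside $\mathcal A$.*

*(a) $\mathcal N$ consists of the functions supported in $\mathcal D$ whose values $p_i$ at the node of $\mathcal D$ in column $i$ and row $3$ or $4$ satisfy*

$$
p_{i-1}+p_i+p_{i+1}=0,\qquad0<i<m.\tag{4.4}
$$

*The values $p_0$, $p_m$, $p'=p(0,1)$, and $p''=p(m,1)$ are coordinates on $\mathcal N$.*

*(b) For $p\in\mathcal N$, $A_Qp$ vanishes at all nodes outside $\mathcal A$ other than $(0,4)$, $(m,4)$, $(0,2)$, and $(m,2)$. Its values there are, respectively,*

$$
\pm(\tfrac12p_0+p_m),\qquad\pm(p_0+\tfrac12p_m),\qquad-\tfrac12(p_0+p'),\qquad-\tfrac12(p_m+p''),\tag{4.5}
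$$

*with a common sign depending only on $m$.*

*(c) If $p\in\mathcal N$ and $A_Qp=0$ at all interior nodes, then $p=0$.*

*Proof.* Each triangle has one even–even vertex, one odd–odd vertex, and one vertex of mixed parity. The triangles of $\mathcal I$ in $Q$ form two edge-connected families, according to whether the mixed vertex has $j\le2$ or $j\ge5$. Their vertices cover all nodes outside $\mathcal D$.

If $N_Qp=0$, then on each family $p$ takes constant values $c_1,c_2,c_3$ on the three classes, with sum zero. The equation $A_Qp=0$ at $(3,2)$ reads $6c_3=0$, and at $(3,1)$ it reads $c_2=c_3$. So $p$ vanishes on the lower family. The nodes $(3,6)$ and $(2,6)$ give the same conclusion for the upper family.

For a function supported in $\mathcal D$, the only remaining equations are those at $\mathcal E$, which are (4.4). Their solutions are $3$-periodic. If $m\equiv1\pmod 3$, then $p_1=p_m$ and $p_{m-1}=p_0$. If $m\equiv2\pmod3$, then $p_1=p_{m-1}=-p_0-p_m$. This proves (a).

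Grid edges on $\partial Q$ have weight $\frac12$ in $A_Q$. Thus $(A_Qp)(0,4)=-p_1-\frac12p_0$, and the other values in (b) follow in the same way. For (c), use $A_Qp=4p_i$ at the interior nodes of $\mathcal D$, together with the equations at $(1,1)$ and $(m-1,1)$. ∎

### 4.4. Stability

We use a change of basis as in [11]. On each edge fix a node outside $\mathcal A$, taking the translate of $(0,6)$ on vertical edges. With corner constraints alone we use nodal bases. With edge averages, we subtract from each one-sided nodal function on an edge the one-sided function at the fixed node, and keep only the conforming function at that node. We treat the antisymmetric functions in $Z$ in the same way.

In each space $U$ under consideration, the basis functions that vanish on $\mathcal A$ span the subspace $Y$ of all functions vanishing on $\mathcal A$. The others span a complement $Y'$ on which $M_{\mathcal A}$ is uniformly positive definite. Let $D_\tau$ multiply by $\tau$ those rows of the first block equation that belong to $Y'$. Then $D_\tau\mathcal K_U$ is uniformly bounded and polynomial in $\tau$.

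For a functional $f$ annihilating $Y$, choose $y\in Y'$ with $M_{\mathcal A}y=f$. Then $\mathcal K_U(y,0)=(s^2f,0)+O(\|f\|)$, and hence

$$
\|(D_\tau\mathcal K_U)^{-1}\|\le C(1+\|\mathcal K_U^{-1}\|).\tag{4.6}
$$

**Lemma 4.3 (Stability).**

*(a) $\|\mathcal K_U^{-1}\|\le C$ for $U=V_I$ and $U=\widehat V$, both on $\Omega$ and in $\ell^2$ on the infinite grid.*

*(b) $\|\mathcal K_V^{-1}\|\le Cs^2$.*

*(c) On fibers with $\vartheta$ near $\vartheta_0$, the operator $\mathcal K_0=\mathcal K_V\oplus\mathcal K_{Z\oplus V_I}$ satisfies $\|\mathcal K_0^{-1}\|\le C(|\vartheta-\vartheta_0|^2+\tau)^{-1}$.*

*Proof. Step 1: Reduction to the adjoint.* For $p\in U$, put

$$
[p]^2=\langle Np,p\rangle+\|Ap\|_{Y^\star}^2+\tau\|Ap\|_{U^\star}^2 .
$$

We claim that $[p]\ge\beta\|p\|$ on $U$, with $\beta\le1$, implies $\|\mathcal K_U^{-1}\|\le C\beta^{-2}$.

Let $\mathcal K_Ux=f$ with $x=(y,p)$. Testing with $(y,-p)$ gives

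$$
e:=\langle Ly,y\rangle+\langle Np,p\rangle\le\|f\|\|x\| .
$$

Each subdomain contains an active node, so $\|y\|^2\le C(\langle Ay,y\rangle+e)$. The second block equation then gives $\|y\|^2\le C(\|f\|^2+e)$. The first gives $\|Ap\|_{Y^\star}\le\|f\|+C\|y\|$. Since $\tau\|L\|\le C$, it also gives $\tau\|Ap\|^2_{U^\star}\le C(\|f\|^2+e)$. Thus $\beta^2\|x\|^2\le C(\|f\|^2+\|f\|\|x\|)$, which proves the claim.

*Step 2: Local estimates.* On each subdomain, replace $p$ by the element of $\mathcal N$ with the same four coordinates. Since $\mathcal N$ is the kernel of a fixed matrix, this changes $p$ by at most $C[p]$ in total. For $U=V_I$ the coordinates vanish, so $\beta\ge c$.

For $U=\widehat V$, a vertical side on $\partial\Omega$ has zero coordinates. On any other vertical side, the one-sided basis functions in $Y$ control the two corresponding values in (4.5). In every case these quantities determine all four coordinates, so again $\beta\ge c$. This proves (a). On the infinite grid, surjectivity follows from self-adjointness.

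Lemma 4.2(c) gives $\beta^2\ge c\tau$ for every $U\supset V_I$, which proves (b).

*Step 3: Fibers.* In $V$ we have $(p_m,p'')=e^{\mathrm i\vartheta}(p_0,p')$, and in $Z\oplus V_I$ the same relation holds with a minus sign. Testing at the translates of $(0,2)$ and $(0,4)$ gives

$$
|p_0+p'|+|(1\pm2\cos\vartheta)p_0|\le C[p],\tag{4.7}
$$

with the plus sign for $V$. Together with Step 2, this yields $\beta^2\ge c(|\vartheta-\vartheta_0|^2+\tau)$. ∎

### 4.5. The spectral band

**Lemma 4.4 (A nearly real band).** *For large $s$, there is a holomorphic function $\Lambda$ on a fixed disc about $\vartheta_0$ with*

$$
\Lambda(\vartheta)=\tfrac13(4\cos^2\vartheta-1)+O(1/s),
$$

*such that $\Lambda(\vartheta)$ is an eigenvalue of $\mathcal T$ on the fiber of each real frequency $\vartheta$ in the disc.*

*Proof.* On the fiber of $U=V\times Z\times V_I$, let $F(\zeta,\vartheta,\tau)=\det(D_\tau\mathcal K_\phi)$. By (4.2), $F$ is a polynomial in $\zeta$, $e^{\pm\mathrm i\vartheta}$, $\tau$, and $\omega$. All estimates below are uniform in $\omega\in[0,1]$ by compactness.

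*Step 1: A lower bound.* At $\tau=0$ the matrix is block triangular. One diagonal block is the positive definite mass matrix on $Y'$. The other is the restriction $\mathcal K^\circ_\phi$ of $\mathcal K_\phi$ to $Y\times U$, which is Hermitian for real $\phi$ and $\vartheta$. Testing with $(y,-p)$ and then $(0,y)$ shows that

$$
\ker\mathcal K_\phi^\circ=\{(0,p):N_\phi p=0,\ A_\phi p\text{ annihilates }Y\}.
$$

By Lemma 4.2 and the tests leading to (4.7), this kernel has dimension at most one at $(\phi,\vartheta)=(0,\vartheta_0)$. Nearby, all singular values of $D_\tau\mathcal K_0$ except the smallest are therefore bounded below. Lemma 4.3(c) and (4.6) give

$$
|F(0,\vartheta,\tau)|\ge c(|\vartheta-\vartheta_0|^2+\tau)\tag{4.8}
$$

for real $\vartheta$ near $\vartheta_0$ and small $\tau\ge0$.

*Step 2: A curve of double zeros.* Let $x$ and $z$ be the functions in the fiber whose restrictions to $Q$ lie in $\mathcal N$ and have coordinates

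$$
(p_0,p_m)=-(p',p'')=\xi(1,e^{\mathrm i\vartheta})\quad\text{and}\quad(p_0,p_m)=-(p',p'')=\eta(1,-e^{\mathrm i\vartheta}),
$$

respectively. Their edge averages vanish, so $x\in V$ and $z\in Z\oplus V_I$ for both coarse spaces. Hence $(x+z\sin\phi,z\cos\phi)=E_\phi p$ for some $p\in U$, and $N_\phi p=0$. By (4.5), $A_\phi p$ annihilates $Y$ if

$$
\begin{bmatrix}1+2\cos\vartheta&-2\mathrm i\sin\phi\sin\vartheta\\2\mathrm i\sin\phi\sin\vartheta&1-2\cos\vartheta\end{bmatrix}\begin{bmatrix}\xi\\\eta\end{bmatrix}=0 .
$$

A nonzero solution exists when

$$
\zeta=\zeta_0(\vartheta):=\frac{1-4\cos^2\vartheta}{4\sin^2\vartheta}.
$$

For $\vartheta$ slightly below $\vartheta_0$, this corresponds to a small real $\phi>0$. At such a point, the adjugate of $\mathcal K_\phi^\circ$ is a multiple, possibly zero, of the projection onto $(0,p)$. So $\partial_\phi\det\mathcal K^\circ_\phi$ is a multiple of $\langle(\partial_\phi N_\phi)p,p\rangle$. This number vanishes, because $N_\phi$ is positive semidefinite for all real $\phi$ and $N_\phi p=0$ at the given point.

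Thus $F=\partial_\zeta F=0$ at $(\zeta_0(\vartheta),\vartheta,0)$ for an interval of $\vartheta$. By analyticity, this holds for all $\vartheta$ near $\vartheta_0$.

*Step 3: Splitting the double zero.* Step 2 gives

$$
F=F_1\,(\zeta-\zeta_0(\vartheta))^2+\tau F_2
$$

with holomorphic $F_1$ and $F_2$. By (4.8), both are bounded away from zero near $(0,\vartheta_0,0)$. For large $s$, the contraction principle gives a solution of

$$
\zeta=\zeta_0(\vartheta)+\mathrm is^{-1}\sqrt{F_2/F_1}
$$

that is holomorphic in $\vartheta$ on a fixed disc. It is a zero of $F$. By (4.2), $\Lambda=\zeta/(\zeta-1)$ has the required properties. ∎

### 4.6. The bounded domain

*Proof of Theorem 4.1.* The mass matrix is diagonal, so Lemma 4.3(a) gives $\mathcal S=s^2\operatorname{diag}(M_{\mathcal A\cap\Gamma},0)+O(1)$. Since $\mathcal S^{-1}$ is a block of $\mathcal K_V^{-1}$, part (b) follows from Lemma 4.3(b).

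For (a), we verify (2.3). Extend $\mathcal W$ to $\widehat V\times\widehat V$ by ignoring interior values, and write

$$
\mathcal T=\mathcal W\,\mathcal B^{-1}\,(D_\tau\mathcal W^\top\mathcal S),\qquad\mathcal B=D_\tau\mathcal K_{\widehat V}.
$$

The last factor is uniformly bounded, because averaging preserves the property of vanishing on $\mathcal A$. The two outer factors and $\mathcal B$ couple only subdomains a bounded distance apart. Moreover, $\|\mathcal B\|+\|\mathcal B^{-1}\|\le C$ by (4.6) and Lemma 4.3(a). The Neumann series for $(\mathcal B^\top\mathcal B)^{-1}$ then shows, as in [5], that the entries of $\mathcal B^{-1}$ decay exponentially with distance, at a uniform rate.

The same facts hold on the infinite grid, where we use the subscript $\infty$. Let $R$ also denote restriction of basis coefficients to $\Omega$. For a small $c$, all three factors of $\mathcal T$ are uniformly bounded in the norm $\|x\|_*=\sup_ie^{cd_i}|x_i|$.

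For each of the finite-range matrices $B$ above, $BR-RB_\infty$ has nonzero rows only within a bounded distance of $\partial\Omega$. Also,

$$
\mathcal B^{-1}R-R\mathcal B_\infty^{-1}=-\mathcal B^{-1}(\mathcal BR-R\mathcal B_\infty)\mathcal B_\infty^{-1}.
$$

Consequently, $\|(\mathcal TR-R\mathcal T_\infty)b\|_*\le C\sup_i|b_i|$.

Let $b$ be a Bloch eigenvector from Lemma 4.4. Then

$$
\mathcal T^kRb-\Lambda^kRb=\sum_{j<k}\Lambda^j\,\mathcal T^{k-1-j}(\mathcal TR-R\mathcal T_\infty)b
$$

has $\|\cdot\|_*$-norm at most $C^{k+1}$. Returning to the unscaled variables costs at most $h^{-2}=m^2J^2$, which gives (2.3). Proposition 2.2 with $\delta=C/s$ proves (a). ∎

## 5. Sharpness of the exponent

**Theorem 5.1 (Upper bound).** *In the setting of Section 4.1, fix $m\ge2$ and use corner and edge constraints. For all choices of diagonals, all active sets, and all $r_0$,*

$$
\|r_n\|\le\Big(\frac{1+s}h\Big)^{C}\exp\big(-ne^{-C(1+s)}\big)\|r_0\|.
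$$

*Proof.* We write $B$ for any bound of the form $((1+s)/h)^C$.

*Step 1: The doubled Laplacian.* For $z\in Z$, let $\Pi z$ and $\Pi_Iz$ be its $A$-orthogonal projections onto $V$ and $V_I$. Put $z_1=z-\Pi z$ and $z_2=z-\Pi_Iz$. We claim that

$$
c\|z\|^2\le\langle Az_j,z_j\rangle\le C\|z\|^2,\qquad\|z_j\|\le C\|z\|,\qquad j=1,2.\tag{5.1}
$$

The jump of $z_j$ across an edge is $2z$ and vanishes at the endpoints. Summing differences along the edge gives the lower bound. The upper energy bound holds because projections decrease energy, and the bound on $\|z_2\|$ is local.

For $\|z_1\|$ we use a duality argument of Aubin–Nitsche type, as in [16]. Let $v\in V$ solve the five-point equation $-\Delta_hv=\Pi z$. Then

$$
c\|\Pi z\|^2\le\langle Az,v\rangle=\sum_{\text{edges}}\sum_{\nu}z(\nu)\big(v(\nu-\mathbf n)-v(\nu+\mathbf n)\big),
$$

where $z(\nu)$ is taken on the side into which the unit normal $\mathbf n$ points. Since $z$ sums to zero on each edge, the right side is at most $C\|z\|\|\partial_1\partial_2v\|$, where $\partial_j$ denotes a grid difference. Summation by parts on the square gives

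$$
\|\partial_1\partial_2v\|^2=\langle\partial_1^2v,\partial_2^2v\rangle\le\|\Delta_hv\|^2 .
$$

This proves (5.1).

Substituting $x=x'-\Pi z\sin\phi$ and $w=w'-\Pi_Iz\cos\phi$ makes $A_\phi$ block diagonal. Its block $\Sigma_\phi$ on $Z$ has the form $\sin^2\phi\,\langle Az_1,z_1\rangle+\cos^2\phi\,\langle Az_2,z_2\rangle$. By (5.1), $\Sigma_\phi$ is uniformly invertible on a strip $|\operatorname{Im}\phi|\le c$. There $\|A_\phi^{-1}\|\le Ch^{-2}$, and

$$
G(\phi):=E_\phi A_\phi^{-1}E_\phi^\top=G_0+\widetilde E_\phi\Sigma_\phi^{-1}\widetilde E_\phi^\top,\qquad\widetilde E_\phi z=(z_1\sin\phi,z_2\cos\phi).
$$

The matrix $G_0$ is real and independent of $\phi$. The second term is holomorphic, uniformly bounded, and real for real $\phi$. On a smaller strip, Cauchy's estimate therefore bounds the entrywise imaginary part: $\|\operatorname{Im}G(\phi)\|\le C|\operatorname{Im}\phi|$.

*Step 2: The doubled KKT operator.* Let $\delta=c/(1+s)$ with $c$ small, and let $|\operatorname{Im}\phi|\le\delta$. Write

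$$
T=(L\oplus L)^{1/2}G(\phi)(N\oplus N)^{1/2}=T_1+\mathrm iT_2
$$

with real $T_1,T_2$. Since $\|L\|\le Cs^2$, we have $\|T_2\|\le\frac12$. The Hermitian part of $I+T^\top T$ is then

$$
I+T_1^\top T_1-T_2^\top T_2\ge\tfrac34I .
$$

Elimination with $A_\phi^{-1}$ reduces a system for $\mathcal K_\phi$ to one with matrix $I+T^\top T$ for the unknown $(N\oplus N)^{1/2}E_\phi p$. Hence $\|\mathcal K_\phi^{-1}\|\le B$. The same elimination on $V_I$, where $T$ is real, gives $\|\mathcal S\|\le B$.

The inverse $\mathcal G_\phi$ of (4.2) is a block of $\mathcal K_\phi^{-1}$. Therefore $\mathcal T$ has no eigenvalue in the closure of

$$
\mathcal C=\{-\tan^2\phi:|\operatorname{Im}\phi|<\delta\}.
$$

This set is a Möbius image of the interior of an ellipse and contains $0$ and $\infty$. The length of $\partial\mathcal C$ is at most $B$, as is $|\lambda|^{-1}$ on $\partial\mathcal C$. For $\lambda=-\tan^2\phi\in\partial\mathcal C$,

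$$
\|(\mathcal T-\lambda)^{-1}\|=|\lambda|^{-1}\|\cos^2\phi\,\mathcal G_\phi\mathcal S-I\|\le B .
$$

*Step 3: Faber polynomials.* We use the classical Faber construction; compare [2]. Let $f$ map $\mathcal C$ conformally onto the unit disc with $f(\infty)=0$. Schwarz's lemma, applied to $f(-\tan^2\phi)$ on the strip, gives

$$
|f(0)|\le\tanh\frac{\pi^2}{8\delta}\le\exp\big(-e^{-\pi^2/(4\delta)}\big).
$$

Let $F_n$ be the polynomial part of $f^{-n}$ at infinity. Cauchy's formula gives

$$
F_n(\mathcal T)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal C}f^{-n}(\lambda)(\lambda-\mathcal T)^{-1}d\lambda,\qquad
F_n(0)=f(0)^{-n}+\frac1{2\pi\mathrm i}\oint_{\partial\mathcal C}f^{-n}(\lambda)\frac{d\lambda}\lambda .
$$

Both integrals are bounded by $B$. If $|f(0)|^{-n}\ge2B$, taking real parts of the coefficients of $F_n/F_n(0)$ shows that $\|r_n\|\le2B|f(0)|^n\|r_0\|$. Otherwise this inequality is trivial. Undoing the scaling only enlarges $B$. ∎

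**Corollary 5.2 (Worst-case iteration count).** *Take $m$ and the mesh as in Section 4.3, use corner and edge constraints, and assume (4.1). Let $n_*$ be the least $n$ such that $\|r_n\|\le\frac12\|r_0\|$ for all active sets and all $r_0$. Then*

$$
c\min\{e^{cs},h^{-1}\}\le n_*\le e^{C(1+s)}\log(1/h).
$$

*In particular, for small $h$, $\log n_*$ is comparable to $s$ whenever $\log\log(1/h)\le s\le\log(1/h)$. As $h\to0$, we have $n_*=h^{-o(1)}$ if and only if $s=o(\log(1/h))$.*

*Proof.* The two bounds are Theorems 4.1(a) and 5.1. The remaining statements follow by taking logarithms. ∎

**Remark 5.3 (Parameter continuation).** In the setting of Corollary 5.2, fix $\alpha$. The rule $\gamma=h^2$ of [1] can be strengthened to $\gamma=h^4$ while keeping $n_*=O(\log(1/h))$. Every rule with $\gamma=o(h^4)$ makes $n_*$ unbounded.

For $\gamma=h^4/(C\log(1/h))^2$ with $C$ large, the sets (4.3) already require $c/h$ steps. By Theorem 4.1(b), unpreconditioned MINRES halves the scaled residual of the same systems in $O(\log^4(1/h))$ steps. The same two conclusions hold for $\gamma=h^2$ if $\alpha=h^2/(C\log(1/h))^2$.

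## 6. Conclusion

Interlaced control and state constraints can make the optimality system carry a weakly damped wave. BDDC turns this wave into two conjugate spectral bands that pass on either side of the origin. On sufficiently many subdomains, GMRES then needs a number of steps exponential in the reciprocal of the gap between them. Consequently, no iteration bound that is uniform in the active sets and the number of subdomains can be polynomial in $H^4/(\alpha\gamma)$, either in function space or at the fixed ratios $H/h$ treated here.

The upper bound requires edge averages and contains a factor $\log(1/h)$. The discrete example does not cover $H/h=4$ or meshes with parallel diagonals. We also do not know whether the function-space exponent $1/6$ is optimal.

## Appendix A. An auxiliary polynomial inequality

We use the Bernstein–Walsh inequality together with the fact that a continuum of diameter $d$ has capacity at least $d/4$ [15, Chapter 5]. For such a continuum $K\subset\{|z|\le R_0\}$ and a polynomial $q$ of degree at most $n$, they give

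$$
\max_{|z|\le R_0}|q|\le(8R_0/d)^n\max_K|q|.\tag{A.1}
$$

**Lemma A.1 (Polynomials in a narrow channel).** *Let $\mathbb D,\Lambda_0,\Lambda,\delta$ be as in Proposition 2.2. Let the finite set $\Xi\subset\mathbb D\cap\mathbb R$ meet every closed subinterval of length $\eta$. If $\delta$ and $n\eta$ are small, then every real polynomial $q$ of degree at most $n$ satisfies*

$$
\|q\|_1\le C^n\mu,\qquad|q(0)|\le\mu\exp\big(Cn\eta+Cne^{-c/\delta}\big),\qquad\text{where }\mu=\max_\Xi|q(\Lambda)|.
$$

*Proof.* Assume $n\ge1$ and $q\ne0$. Choose $\rho$ so that the closed disc $\mathbb D'=\{|\vartheta-\vartheta_0|\le8\rho\}$ lies in $\mathbb D$ and $\Lambda_0'\ne0$ on it. Put $R_0=2+\max_{\mathbb D'}|\Lambda_0|$ and $q_{\max}=\max_{|z|\le R_0}|q|$.

*Step 1: From the samples to an arc.* Fix a real $x$ with $|x-\vartheta_0|\le\rho$. For small $\delta$, the arc $\Lambda([x-\rho,x+\rho])$ has diameter at least $c$. By (A.1), the maximum of $|q|$ on it is at least $C_1^{-n}q_{\max}$.

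Define $\kappa$ by $e^{3\kappa\rho^2}=2C_1$, and put

$$
g(\vartheta)=q(\Lambda(\vartheta))e^{-\kappa n(\vartheta-x)^2},\qquad\Phi=\max_{\mathbb D'\cap\mathbb R}|g|\ \ge\ e^{-\kappa n\rho^2}C_1^{-n}q_{\max}.
$$

For real $\vartheta$ with $|\vartheta-x|\ge2\rho$, we have $|g|\le e^{-4\kappa n\rho^2}q_{\max}<\Phi$. So $\Phi$ is attained within $3\rho$ of $\vartheta_0$.

On $\mathbb D'$ we have $|g|\le C^n\Phi$. The two-constants theorem on each half-disc gives $|g|\le\Phi e^{Cn|\operatorname{Im}\vartheta|}$ for $|\vartheta-\vartheta_0|\le5\rho$. Cauchy's estimate then gives $|g'|\le Cn\Phi$ at real points within $4\rho$ of $\vartheta_0$. Evaluating $g$ at a sample next to the maximum point yields

$$
|q(\Lambda(x))|\le\Phi\le\mu':=\mu/(1-Cn\eta).
$$

In particular, $q_{\max}\le C^n\mu$, which proves the coefficient bound.

*Step 2: From the arc to the origin.* Since $q$ is real, $|q|\le\mu'$ on both $K=\Lambda([\vartheta_0-\rho,\vartheta_0+\rho])$ and its conjugate $\overline K$. The arc $K$ lies in $|\operatorname{Im}z|\le\delta$ and crosses a fixed vertical strip $|\operatorname{Re}z|\le a$, with $0<a\le1$. If $0\in K$, we are done.

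Otherwise, let $O$ be the component of $\{|\operatorname{Re}z|<a\}\setminus(K\cup\overline K)$ containing $0$. Then $O\subset\{|\operatorname{Im}z|\le\delta\}$. If not, a path in $O$ and its mirror image would join the top and bottom of the strip without meeting $K$, which is impossible.

For a sufficiently large $C$, the subharmonic function

$$
\log\frac{|q(z)|}{\mu'}-Cn\,\frac{\cosh(\operatorname{Re}z/\delta)\cos(\operatorname{Im}z/\delta)}{\cosh(a/\delta)}
$$

is nonpositive on $\partial O$. On the arcs this follows from $|q|\le\mu'$. On the vertical sides it follows from $q_{\max}\le C^n\mu'$ and $\cos(\operatorname{Im}z/\delta)\ge\cos1$. The maximum principle at $z=0$ gives $|q(0)|\le\mu'\exp(2Cne^{-a/\delta})$. ∎
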